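# Designing Unimodular Codes for Stationary Clutter is Hard Beyond π/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the signal-to-noise ratio (SNR) of a phase-coded radar in stationary disturbance is a unimodular quadratic program (UQP) whose matrix is the inverse of a Toeplitz covariance. Semi-definite relaxation attains a fraction π/4 of the optimum of any positive semi-definite UQP, and numerical evidence has suggested that stationary instances allow much more. We prove that in the worst case they do not. Every fraction above π/4 is NP-hard to attain, even when the disturbance spectrum has bounded dynamic range. The same instances give the exact approximation threshold for $m$-phase codes, for every even $m$. For the matched-filter receiver, every constant-factor approximation of the SNR is NP-hard. Moreover, Toeplitz UQP has no polynomial-time approximation scheme unless P = NP.

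**Index Terms:** radar codes, unimodular quadratic programming, Toeplitz matrices, hardness of approximation.

## I. Introduction

Let $\Omega_\infty$ be the unit circle and $\Omega_m$ the set of $m$th roots of unity. For a positive semi-definite $\mathbf R\in\mathbb C^{n\times n}$, consider

$$\mathrm{opt}_m(\mathbf R)=\frac1n\max_{\mathbf s\in\Omega_m^n}\mathbf s^H\mathbf R\mathbf s. \tag{1}$$

This is UQP when $m=\infty$ and $m$-UQP otherwise. It is NP-hard for general $\mathbf R$. However, the matrices that arise from stationary disturbances have only $O(n)$ parameters and a rigid structure. We determine whether this structure allows a better approximation guarantee.

### A. Motivating Applications

• *SNR of the optimum receiver.* For a disturbance covariance $\mathbf M$ and a Doppler steering vector $\mathbf p$, the SNR is proportional to $\mathbf s^H\mathbf R\mathbf s$ with $\mathbf R=\mathbf M^{-1}\odot(\mathbf p\mathbf p^H)^*$ [1], [2]. Stationarity makes $\mathbf M$ Toeplitz. Then $\mathbf R^{-1}=\mathbf M\odot(\mathbf p\mathbf p^H)^*$ is also Toeplitz, with a shifted spectrum. The design problem is therefore $\mathrm{opt}_m(\mathbf M^{-1})$ for Toeplitz $\mathbf M$.

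• *Matched filtering and spectral shaping.* The matched-filter SNR is inversely proportional to $\mathbf s^H\mathbf M\mathbf s$, which leads to

$$\mathrm{leak}(\mathbf M)=\frac1n\min_{\mathbf s\in\Omega_\infty^n}\mathbf s^H\mathbf M\mathbf s. \tag{2}$$

Minimizing the energy that a code radiates into weighted stop-bands has the same form [3].

### B. Related Work

Semi-definite relaxation (SDR) with randomized rounding attains in expectation the following fractions of $\mathrm{opt}_m$ [4]–[6]:

$$\gamma_2=\frac2\pi,\qquad \gamma_m=\frac{m^2\sin^2(\pi/m)}{4\pi}\quad(m\ge3),\qquad \gamma_\infty=\frac\pi4. \tag{3}$$

The closest earlier result is due to Briët, Regev and Saket [7], who proved that exceeding $\gamma_2$ or $\gamma_\infty$ is NP-hard for unstructured matrices.

Soltanalian and Stoica [1] introduced MERIT, a method that returns a code with a case-dependent guarantee. They observed guarantees at or near one for three stationary clutter models and left a theoretical assessment open. Further polynomial-time methods are studied in [8]. Exact optimization is known to be NP-hard for some other shift-invariant problems, including cliques in circulant graphs [9] and binary phase-mask design [10]. The latter reduction has an inverse-polynomial gap. We know of no earlier constant gap for Toeplitz or inverse-Toeplitz UQP.

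Several ingredients of our proof are borrowed. The local test is a signed version of Feige's partition gadget [13]. Its analysis is related to the Poisson bounds for coverage problems in [14]. The expander step follows fortification [15] and the weighted game values of [16]. We also use Pisarenko's description of singular Toeplitz matrices [17], Rudin–Shapiro sequences [18] and lattice integration rules [19].

### C. Contributions of this Work

- For the optimum receiver in stationary disturbance, $\gamma_m$ is the exact approximation threshold when $m$ is even or infinite (Theorem 1).
- For the matched filter, no constant factor is attainable, and Toeplitz UQP has no approximation scheme, unless P = NP (Theorem 2).
- Both results hold for spectra bounded above and below independently of $n$. The hardness therefore does not rely on condition numbers that grow with the code length.

The main obstacle is that shift-invariant operators cannot couple distinct frequencies. They cannot impose the linear consistency constraints used in [7]. We enforce consistency through the constant-modulus condition alone, with a bounded number of channels, and then merge those channels into one stationary process.

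### D. Organization of the Paper

Section II gives basic properties and the main theorems. Section III proves hardness for a multichannel problem, and Section IV converts multichannel problems into stationary ones. Section V proves the main theorems and Section VI concludes. Three auxiliary proofs are in the Appendix.

*Notation.* We write $j=\sqrt{-1}$, $e(t)=e^{j2\pi t}$ and $[N]=\{1,\dots,N\}$. The symbol $\mathbb E$ is the uniform average over the domain of a function. Inner products and norms of vectors and functions are normalized: $\langle f,g\rangle=\mathbb E\,\bar fg$ and $\|f\|^2=\mathbb E|f|^2$. The unnormalized Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ is the spectral norm. The orthogonal projection onto $\mathcal V$ is $P_{\mathcal V}$.

## II. Some Properties of Stationary Code Design

Let $\mathbf M(k,l)=r_{k-l}$, with spectral density $S(\theta)=\sum_kr_ke^{-jk\theta}$. We call $\mathbf M$ **$\kappa$-stationary** if it has such a density that is a trigonometric polynomial with $1/\kappa\le S\le\kappa$.

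### A. Easy Instances

Disturbances with short memory are easy, by a classical argument. Let $S$ attain its minimum $S_{\min}>0$ at $\theta$, and take the tone $s_k=e^{jk\theta}$. Then

$$\langle\mathbf s,\mathbf M\mathbf s\rangle\le S_{\min}+\frac1n\sum_k|k||r_k|.$$

Also $\mathbf M\succeq S_{\min}\mathbf I$ and $\langle\mathbf s,\mathbf M^{-1}\mathbf s\rangle\ge1/\langle\mathbf s,\mathbf M\mathbf s\rangle$. For a fixed geometrically decaying covariance, the tone is thus within a factor $1-O(1/n)$ of optimal for both receivers. This covers Cases 1 and 2 of [1].

### B. Hard Instances

Our main results show that stationarity alone gives no such guarantee.

**Theorem 1.** *For every sufficiently small $\varepsilon>0$ there is a $\kappa$ such that it is NP-hard to distinguish the following cases for a $\kappa$-stationary $\mathbf M$ with rational entries:*

1. $\mathrm{opt}_2(\mathbf M^{-1})\ge1-\varepsilon$;
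2. $\mathrm{opt}_m(\mathbf M^{-1})\le\gamma_m+\varepsilon$ *for all* $m\in\{2,4,6,\dots,\infty\}$.

All these alphabets contain $\Omega_2$, so each corresponding guarantee in (3) is optimal for stationary disturbances.

Theorem 1 also limits case-dependent guarantees such as those of MERIT, regardless of the time spent finding them. Suppose every stationary instance had a code with a polynomial-size, efficiently checkable proof that it attains a fixed fraction $\gamma>\pi/4$ of the optimum. In case 2, with $\varepsilon$ small, this would certify

$$\mathrm{opt}_\infty(\mathbf M^{-1})\le(\pi/4+\varepsilon)/\gamma<1-\varepsilon,$$

and NP = coNP would follow.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $\delta\in(0,c)$ there is a $\kappa$ such that it is NP-hard to distinguish $\mathrm{leak}(\mathbf M)\le\delta$ from $\mathrm{leak}(\mathbf M)\ge c$, for a $\kappa$-stationary $\mathbf M\preceq\mathbf I$ with rational entries.*

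Since $c/\delta$ is arbitrarily large, the matched-filter SNR is NP-hard to approximate within any constant. For the positive semi-definite Toeplitz matrix $\mathbf R=\mathbf I-\mathbf M$, it is NP-hard to distinguish $\mathrm{opt}_\infty(\mathbf R)\ge1-\delta$ from $\mathrm{opt}_\infty(\mathbf R)\le1-c$. In contrast, a circulant UQP is solved exactly by a Fourier vector.

### C. Codes Close to a Subspace

Let $\mathcal V$ be a complex space of functions on a finite set. Suppose that

$$\mathbb E|\Re f|\le\sqrt{2/\pi}\,\|\Re f\|+\varepsilon\|f\|\qquad\text{for all }f\in\mathcal V. \tag{4}$$

Then, for even or infinite $m$, every $\Omega_m$-valued function $s$ satisfies

$$\|P_{\mathcal V}s\|\le\sqrt{\gamma_m}+2\varepsilon. \tag{5}$$

To see this, put $h_m(w)=\max_{\omega\in\Omega_m}\Re(\bar\omega w)$. Then $\|P_{\mathcal V}s\|$ is at most the maximum of $\mathbb E\,h_m(f)$ over unit vectors $f\in\mathcal V$. For $m=2$, (5) is immediate.

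For even $m\ge4$, the regular $m$-gon is the Minkowski sum of $m/2$ centered segments of half-length $\sin(\pi/m)$. Hence

$$h_m(w)=\sqrt{\pi\gamma_m}\;\mathbb E_\omega|\Re(\bar\omega w)|,$$

where $\omega$ ranges over the unit directions of these segments. The identity also holds for $m=\infty$, with $\omega$ uniform on the circle. In both cases $\mathbb E_\omega|\Re(\bar\omega w)|^2=|w|^2/2$. Applying (4) to $\bar\omega f$ and averaging gives

$$\mathbb E\,h_m(f)\le(\sqrt{\gamma_m}+2\varepsilon)\|f\|, \tag{6}$$

which proves (5).

## III. Results on Multichannel Tone Spaces

For $\xi,\tau\in\mathbb Z_L^2$, let $\chi_\xi(\tau)=e(\xi\cdot\tau/L)$. A **tone space with $K$ channels** is specified by a set $\Xi\subset\mathbb Z_L^2$ and one unit vector $\mathbf a_\xi\in\mathbb C^K$ for each $\xi\in\Xi$. It consists of the functions

$$f_c(x,\tau)=\sum_{\xi\in\Xi}c_\xi\,\mathbf a_\xi(x)\chi_\xi(\tau),\qquad c_\xi\in\mathbb C, \tag{7}$$

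where $x$ indexes the channels. Note that $\|f_c\|^2=\sum_\xi|c_\xi|^2$.

**Theorem 3.** *For every $\varepsilon>0$ there are $K$ and $\beta_0>0$ such that the following holds for every $\delta>0$. A polynomial-time algorithm maps a 3SAT formula to a tone space $\mathcal V$ with $K$ channels and to real numbers $\beta_\xi$, $\xi\in\Xi$, with $|\beta_\xi|\ge\beta_0$, such that:*

1. *If the formula is satisfiable, there are real $c_\xi$ for which both $f_c$ and $\sum_\xi c_\xi\beta_\xi\chi_\xi$ are within distance $\delta$ of $\pm1$-valued functions.*
2. *If the formula is unsatisfiable, then $\mathcal V$ satisfies (4).*

The outputs are explicit numbers that can be computed to any required precision. The gains $\beta_\xi$ are needed only for Theorem 2. We first state three tools, which are proved in the Appendix.

### A. Three Tools

The first tool is a weighted form of Label Cover. An instance consists of permutations $u_1,\dots,u_d$ of $[N]$, with inverses $v_1,\dots,v_d$, and maps $\pi_{v,p}:\Sigma\to\Gamma$ for $v\in[N]$ and $p\in[d]$. The edge of color $p$ joins the left vertex $v$ to the right vertex $u_p(v)$. We write $u\sim v$ if $u=u_p(v)$ for some $p$.

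**Theorem 4.** *For every $\lambda>0$ there are $d$, finite sets $\Sigma,\Gamma$, and a polynomial-time map from 3SAT formulas to such instances, with $N$ larger than any prescribed constant, such that:*

1. *If the formula is satisfiable, there are labels $\ell(v)\in\Sigma$ and $r(u)\in\Gamma$ with $\pi_{v,p}(\ell(v))=r(u_p(v))$ for all $v,p$.*
2. *Otherwise, all weights $w(v,\ell)\ge0$ satisfy*

$$\sum_u\max_{r\in\Gamma}\Bigg[\frac1d\sum_{p=1}^d\Bigg(\sum_{\ell:\,\pi_{v_p(u),p}(\ell)=r}w(v_p(u),\ell)\Bigg)^{1/2}\Bigg]^2\le2\lambda\sum_{v,\ell}w(v,\ell). \tag{8}$$

The second tool is a one-sided comparison with a Gaussian variable. It applies even when the sum is far from Gaussian.

**Theorem 5.** *Let $X_b$ be finitely many independent, symmetric, real random variables with $\sum_b\mathbb EX_b^2=\sigma^2$ and $\mathbb E|X_b|\le\Lambda$ for all $b$. Then*

$$\mathbb E\Big|\sum_bX_b\Big|\le\sqrt{2/\pi}\,\sigma+2\sqrt{\sigma\Lambda}.$$

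For the third tool, let $\mathbb T$ be the torus with a coordinate $y_u\in\mathbb R/\mathbb Z$ for each right vertex and a coordinate $y_{v\ell}$ for each $(v,\ell)\in[N]\times\Sigma$. Fix an integer $H$. A character of $\mathbb T$ has **type $(v,\ell)$** if it equals

$$e\Big(k_0y_{v\ell}+\sum_{u\sim v}k_uy_u\Big),\qquad k_0\text{ odd},\quad |k_0|,|k_u|\le H.$$

A character has at most one type, and each type is closed under conjugation.

**Theorem 6.** *Fix $d,\Sigma,H$ and $\eta>0$. In time polynomial in $N$, one can list a subgroup $Y\subset\mathbb T$ of prime order $P>2N$ on which all typed characters remain distinct. Moreover, every real-valued linear combination $F$ of typed characters satisfies*

$$\big|\,\mathbb E_Y|F|-\mathbb E_{\mathbb T}|F|\,\big|\le\eta\|F\|.$$

### B. The Construction

Choose $\lambda>0$ and an integer $B\ge3$ such that

$$\sqrt{2\lambda}+(3/B)^{1/4}\le\varepsilon^2/16, \tag{9}$$

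and take the instance from Theorem 4.

*Channels.* A **port** is a tuple

$$\nu=(p,\ell,r,i_1,\dots,i_d)\in[d]\times\Sigma\times\Gamma\times\mathbb Z_B^d.$$

Its color is $p$ and its **bin** is $(r,i_p)\in\Gamma\times\mathbb Z_B$. A channel $x$ is a choice of a color for every bin and a sign for every port. The number $K$ of channels depends only on $\varepsilon$.

Let $\zeta_\nu(x)$ be $\sqrt d$ times the sign of $\nu$ if the color chosen for its bin equals the color of $\nu$. Otherwise let $\zeta_\nu(x)=0$. These real functions are orthonormal.

For a vector $\mathbf C$ indexed by ports, let $\mathbf C_b$ be its restriction to bin $b$, and let $\mathbf C_{b,p}$ be the part of $\mathbf C_b$ with color $p$. Define the seminorms

$$\Lambda_b(\mathbf C)=\frac1{\sqrt d}\sum_p|\mathbf C_{b,p}|\le|\mathbf C_b|,\qquad \Lambda(\mathbf C)=\max_b\Lambda_b(\mathbf C).$$

Consider $f=\sum_\nu C_\nu\zeta_\nu$ at a uniformly random channel. The contributions of the bins are independent and symmetric, and that of bin $b$ has mean modulus at most $\Lambda_b(\mathbf C)$. Theorem 5 gives

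$$\mathbb E_x|\Re f|\le\sqrt{2/\pi}\,\|\Re f\|+2\sqrt{|\mathbf C|\,\Lambda(\mathbf C)}. \tag{10}$$

*Signals.* Let $D$ be the smallest prime above $N$ with $D\equiv1\pmod4$. By the prime number theorem in arithmetic progressions, $D/N\to1$, and we may assume $D\le2N$. Regard $[N]$ as a subset of $\mathbb Z_D\setminus\{0\}$. We first work on the group $\mathbb Z_D^2\times\mathbb T$, with points $(t,y)$.

A character of this group is **admissible for $(v,\ell)$** if it has the form

$$\chi(t,y)=e\big((\alpha_1t_1+\alpha_2t_2)/D\big)\,\chi'(y), \tag{11}$$

where $\chi'$ has type $(v,\ell)$, $\alpha_2\ne0$ and $v\alpha_1+\alpha_2\ne0$.

Let $I_v$ be the group of maps $i:[N]\to\mathbb Z_B$ that vanish outside the neighbors of $v$. Thus $B\le|I_v|\le B^d$. We regard $i/B$ as a point of $\mathbb T$, with coordinates $i(u)/B$ at the right vertices and zero elsewhere. For $i\in I_v$, define the port

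$$\nu(v,p,\ell,i)=\big(p,\ell,\pi_{v,p}(\ell),i(u_1(v)),\dots,i(u_d(v))\big).$$

For each $(v,\ell)$, let $g_{v\ell}(t,y)$ be any linear combination of the characters admissible for $(v,\ell)$. With $\mathbf e_\nu$ denoting the standard basis, set

$$\mathbf C^u(t,y)=\sum_{\substack{p\in[d]\\ v=v_p(u)}}\ \sum_{\ell\in\Sigma}\ \sum_{i\in I_v}g_{v\ell}\big(t-(u,0),\,y-i/B\big)\,\mathbf e_{\nu(v,p,\ell,i)}, \tag{12}$$

$$\mathbf C=\sum_u\mathbf C^u,\qquad f(x,t,y)=\sum_\nu C_\nu(t,y)\,\zeta_\nu(x).$$

For fixed $u$, the ports in (12) are distinct. The delay $(u,0)$ gives each right vertex its own time slot. The coordinate $y_u$ lets the neighbors of $u$ agree on a bin, while contributions from different right vertices rarely share one.

If the only nonzero input is $g_{v\ell}=\chi$, the output is $\sqrt{d|I_v|}\,\mathbf a_\chi(x)\chi(t,y)$, where

$$\mathbf a_\chi=\frac1{\sqrt{d|I_v|}}\sum_{p}\sum_{i\in I_v}\overline{\chi\big((u_p(v),0),\,i/B\big)}\;\zeta_{\nu(v,p,\ell,i)}$$

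is a unit vector. Each admissible character belongs to only one pair $(v,\ell)$. The outputs $f$ therefore form a space with one channel vector per character, and

$$\|f\|^2=d\sum_{v,\ell}|I_v|\,\|g_{v\ell}\|^2=\mathbb E\sum_u|\mathbf C^u|^2. \tag{13}$$

### C. The Unsatisfiable Case

We bound $\Lambda(\mathbf C)$ in two steps.

*Contributions of one right vertex.* Put

$$w_{t,y}(v,\ell)=\sum_{i\in I_v}|g_{v\ell}(t,y-i/B)|^2.$$

By (12), $\Lambda(\mathbf C^u(t,y))^2$ is at most $d$ times the $u$th term on the left of (8), evaluated at the weights $w_{t-(u,0),y}$. Averaging over $t$ removes the delay in each term. Hence (8) and (13) give

$$\mathbb E\sum_u\Lambda(\mathbf C^u)^2\le2\lambda d\;\mathbb E\sum_{v,\ell}w_{t,y}(v,\ell)=2\lambda\|f\|^2. \tag{14}$$

*Interference between right vertices.* For each bin $b$, let $u^*(b)$ be the smallest $u$ that maximizes $|\mathbf C_b^u|$. Put $\mathbf E_b=\sum_{u\ne u^*(b)}\mathbf C_b^u$. Then

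$$\Lambda(\mathbf C)\le\max_u\Lambda(\mathbf C^u)+\max_b|\mathbf E_b|. \tag{15}$$

Fix $(t,y)$ and translate $y$ at random. Add $0$ or $1/2$ to each $y_{v\ell}$, and add $\sigma_u/B$ to each $y_u$, where $\sigma_u\in\mathbb Z_B$. All choices are independent and uniform. These translations preserve the uniform measure on $\mathbb T$.

Condition first on the $\sigma_u$. The half-shifts multiply the functions $g_{v\ell}$ by independent signs, and they do not change $|\mathbf C_b^u|$ or $u^*(b)$. At a fixed port, different $u$ contribute through different pairs $(v_p(u),\ell)$. Each entry of $\mathbf E_b$ is thus a sum with independent signs, whose fourth absolute moment is at most three times its squared variance. By Minkowski's inequality,

$$\mathbb E_{\rm signs}|\mathbf E_b|^4\le3\Big(\sum_{u\ne u^*(b)}|\mathbf C_b^u|^2\Big)^2\le3\sum_{u\ne u'}|\mathbf C_b^u|^2|\mathbf C_b^{u'}|^2.$$

The last sum is over ordered pairs, and the last inequality uses the maximality of $u^*(b)$.

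Now average over the $\sigma_u$. The port in (12) lies in the bin $(\pi_{v,p}(\ell),i(u))$. Reindexing $i$ shows that the translation replaces $|\mathbf C^u_{(r,k)}|$ by $|\mathbf C^u_{(r,k-\sigma_u)}|$. Since $\sigma_u$ and $\sigma_{u'}$ are independent for $u\ne u'$,

$$\mathbb E_{\rm translation}\sum_b|\mathbf E_b|^4\le\frac3B\Big(\sum_u|\mathbf C^u|^2\Big)^2.$$

Take square roots, apply Jensen's inequality, and average over $(t,y)$. By (13),

$$\mathbb E\max_b|\mathbf E_b|^2\le\sqrt{3/B}\,\|f\|^2. \tag{16}$$

Equations (9) and (14)–(16) give $\|\Lambda(\mathbf C)\|\le\varepsilon^2\|f\|/16$. Averaging (10) over $(t,y)$ and using Cauchy–Schwarz, we obtain

$$\mathbb E|\Re f|\le\sqrt{2/\pi}\,\|\Re f\|+\frac\varepsilon2\|f\|. \tag{17}$$

### D. The Satisfiable Case

Let $\ell(v),r(u)$ be satisfying labels, and let $\psi$ be the Legendre symbol modulo $D$. Taking coordinates in $[-1/2,1/2)$, define

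$$G_v(y)=\operatorname{sgn}\cos(2\pi y_{v\ell(v)})\prod_{u\sim v}\mathbf 1\Big[|y_u|<\frac1{2B}\Big],$$

$$g_{v\ell(v)}(t,y)=d^{-1/2}\,\mathbf 1[t_1=0]\,\psi(t_2)\,G_v(y).$$

Set all other inputs to zero. We restrict these inputs to admissible characters below. Formulas (12) and (13) remain valid before that restriction.

Suppose $t_1=u\in[N]$ and $t_2\ne0$. Only $\mathbf C^u$ is then nonzero. For almost every $y$, it has exactly one nonzero entry of each color, equal to $\pm d^{-1/2}$. All these entries lie in the bin $(r(u),k)$, where $k$ is the nearest integer to $By_u$. Every channel selects exactly one of them, so $f=\pm1$. At all other times $f=0$.

To obtain the gains $\beta_\chi$, let $\varsigma(0)=-1$ and $\varsigma(i)=1$ for $i\ne0$. Define a reference signal by

$$\rho=\sum_v\rho_v,\qquad \rho_v(t,y)=\mathbf 1[t_1=vt_2]\,\psi(t_2)\sum_{i\in I_v}\varsigma(i)\,G_v(y-i/B).$$

The lines $t_1=vt_2$ meet only at the origin. Thus $\rho$, like $f$, equals $\pm1$ on a set of measure $N(D-1)/D^2$ and vanishes elsewhere.

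Since $D\equiv1\pmod4$, Gauss's formula gives $\sum_k\psi(k)e(-\alpha k/D)=\psi(\alpha)\sqrt D$. For $\chi$ as in (11), admissible for $(v,\ell(v))$, the coefficient of $\mathbf a_\chi\chi$ in $f$ is therefore

$$c_\chi=|I_v|^{1/2}D^{-3/2}\psi(\alpha_2)\,\widehat G_v(\chi').$$

This is real because $G_v$ is real and even. The coefficient of $\chi$ in $\rho$ is $c_\chi\beta_\chi$, where

$$\beta_\chi=|I_v|^{-1/2}\,\psi(\alpha_2)\,\psi(v\alpha_1+\alpha_2)\sum_{i\in I_v}\varsigma(i)\,\overline{\chi'(i/B)}. \tag{18}$$

Formula (18) does not involve the satisfying labels, and we use it to define $\beta_\chi$ for every admissible character. Its last sum equals $-2$ or $|I_v|-2$. Hence $\beta_\chi$ is real and $|\beta_\chi|\ge\beta_0:=B^{-d/2}$.

Now delete the inadmissible characters from $f$ and $\rho$. Both functions remain real. The conditions on $(\alpha_1,\alpha_2)$ remove a fraction $1/D$ of the energy of each $g_{v\ell(v)}$ and each $\rho_v$. The fraction removed by the cutoff $H$ tends to zero uniformly as $H\to\infty$, because, up to renaming coordinates, there are at most $d$ different functions $G_v$. For sufficiently large constant $H$ and sufficiently large $N$, both truncated functions have norm at most one and lie within $\delta/2$ of $\pm1$-valued functions.

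### E. Proof of Theorem 3

Apply Theorem 6 with $\eta=\min\{\varepsilon/2,\delta^2/4\}$, and restrict $y$ to $Y$. The group $\mathbb Z_D^2\times Y$ is a quotient of $\mathbb Z_L^2$ for $L=DP$. Pulling back gives a tone space of polynomial size, with distinct characters and with the same $\mathbf a_\chi$ and $\beta_\chi$.

For fixed $(x,t)$, the function $\Re f$ is a real-valued combination of typed characters. Restriction to $Y$ therefore preserves $\|f\|$ and $\|\Re f\|$, and changes $\mathbb E|\Re f|$ by at most $\eta\|f\|$. Thus (17) implies (4).

The squared distance from a real function $F$ to the $\pm1$-valued functions is $\|F\|^2-2\mathbb E|F|+1$. For the two truncated functions of Section III-D, this is at most $\delta^2/4+2\eta\le\delta^2$ after restriction. Neither $K$ nor $\beta_0$ depends on $\delta$. ∎

## IV. From Several Channels to One Stationary Process

### A. The Embedding

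For each $\xi\in\mathbb Z_L^2$, let $\mathbf T_\xi$ be a $\kappa$-stationary $K\times K$ matrix, given together with a density of bounded degree. Write $\widehat{\mathbf s}(\xi)=\mathbb E_\tau\, s(\cdot,\tau)\overline{\chi_\xi(\tau)}$. Define a Hermitian operator $\mathcal T$ on $K$-channel signals by

$$\langle s,\mathcal Ts\rangle=\sum_\xi\langle\widehat{\mathbf s}(\xi),\mathbf T_\xi\widehat{\mathbf s}(\xi)\rangle. \tag{19}$$

Its inverse is given by the same formula with $\mathbf T_\xi^{-1}$.

**Theorem 7.** *Fix $K,\kappa$, the degree bound, and $\eta>0$. In time polynomial in $L$, one can compute a $2\kappa$-stationary matrix $\mathbf M$ with rational entries such that $\|\mathbf M\|\le3\max_\xi\|\mathbf T_\xi\|$ and, for every $m$,*

$$|\mathrm{opt}_m(\mathbf M^{-1})-\mathrm{opt}_m(\mathcal T^{-1})|\le\eta,\qquad |\mathrm{leak}(\mathbf M)-\mathrm{leak}(\mathcal T)|\le\eta.$$

*Proof.* The densities extend $\mathcal T$ to a convolution operator $\mathcal A$ on $\mathbb Z\times\mathbb Z_L^2$ with spectrum in $[1/\kappa,\kappa]$. Its compression to any $K$ consecutive channels is $\mathcal T$.

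Let $W\ge4\kappa^3/\eta$ be an integer, and put $Q=LW$ and $n=KQ^2$. Write each integer uniquely as

$$Q^2x+Q(Lk_1+\tau_1)+(Lk_2+\tau_2),\qquad x\in\mathbb Z,\quad 0\le k_i<W,\quad 0\le\tau_i<L. \tag{20}$$

Let $\mathcal M_0$ be the direct sum of $W^2$ copies of $\mathcal A$, one on the coordinates $(x,\tau)$ for each $(k_1,k_2)$. As an operator on $\ell^2(\mathbb Z)$, it commutes with the shift by $Q^2$. The average of its conjugates by the shifts $\sigma=0,\dots,Q^2-1$ is therefore shift invariant. This average has bandwidth $O(n)$ and spectrum in $[1/\kappa,\kappa]$.

Let $\mathbf M$ be its $n\times n$ section. Then $\mathbf M=\mathbb E_\sigma\mathbf M_\sigma$, where $\mathbf M_\sigma$ is the compression of $\mathcal M_0$ to $[\sigma,\sigma+n)$, reindexed by $[0,n)$.

Each $\mathbf M_\sigma$ is block diagonal, with one block of size $KL^2$ for each $(k_1,k_2)$. Every block is a compression of $\mathcal A$ involving only the channels $0,\dots,K$. The norm of a positive semi-definite $2\times2$ block matrix is at most the sum of the norms of its diagonal blocks. Splitting off the last channel gives $\|\mathbf M\|\le2\max_\xi\|\mathbf T_\xi\|$.

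Write $\sigma=Q\sigma_1+\sigma_2$ with $0\le\sigma_i<Q$. Call a block *regular* if $k_i\ne\lfloor\sigma_i/L\rfloor$ for $i=1,2$. At most a fraction $2/W$ of the blocks are irregular. When $\sigma$ is subtracted from (20) in base $Q$, both borrows are constant across a regular block. Hence a regular block occupies $K$ consecutive channels and equals $\mathcal T$. The subtraction maps its channels to $0,\dots,K-1$ and translates its coordinates $\tau$ by a fixed element of $\mathbb Z_L^2$.

The identity

$$\langle\mathbf s,\mathbf M^{-1}\mathbf s\rangle=\max_{\mathbf f}\big\{2\Re\langle\mathbf s,\mathbf f\rangle-\langle\mathbf f,\mathbf M\mathbf f\rangle\big\} \tag{21}$$

shows that the left side is convex in $\mathbf M$. Bounding each block of each $\mathbf M_\sigma$ separately gives

$$\mathrm{opt}_m(\mathbf M^{-1})\le\mathrm{opt}_m(\mathcal T^{-1})+\frac{2\kappa}W,\qquad \mathrm{leak}(\mathbf M)\ge\mathrm{leak}(\mathcal T)-\frac{2\kappa}W.$$

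For the reverse inequalities, extend a signal $f$ to $\tilde{\mathbf f}\in\mathbb C^n$ by placing $f(x,\tau)$ at position (20), for $0\le x<K$. This preserves inner products and alphabets. On a regular block, $\tilde{\mathbf f}$ is a translate of $f$, and $\mathcal T$ commutes with translations. In particular, the irregular blocks carry at most a fraction $2/W$ of the energy. Thus

$$\langle\tilde{\mathbf f},\mathbf M\tilde{\mathbf f}\rangle\le\langle f,\mathcal Tf\rangle+\frac{2\kappa}W\|f\|^2.$$

This proves $\mathrm{leak}(\mathbf M)\le\mathrm{leak}(\mathcal T)+2\kappa/W$. Next take an optimal code $s$ for $\mathcal T^{-1}$ and put $f=\mathcal T^{-1}s$, so that $\|f\|\le\kappa$. Using $\tilde{\mathbf s}$ and $\tilde{\mathbf f}$ in (21) gives

$$\mathrm{opt}_m(\mathbf M^{-1})\ge\mathrm{opt}_m(\mathcal T^{-1})-2\kappa^3/W.$$

All these errors are at most $\eta/2$. Finally, round the $O(n)$ covariance coefficients to $O(\log n)$ bits, keeping Hermitian symmetry. This changes the density by an arbitrarily small constant, which the slack in the statement absorbs. ∎

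### B. Toeplitz Matrices with a Prescribed Null Vector

For $\mathbf q\in\mathbb C^k$, put $\mathbf q(z)=\sum_{x=0}^{k-1}q_xz^x$. Call $\mathbf q$ *conjugate symmetric* if $q_{k-1-x}=\bar q_x$.

**Theorem 8.** *Let $k\ge2$, and let $\mathbf q\in\mathbb C^k$ be conjugate symmetric. Assume one of the following:*

*(a) $\mathbf q=\mathbf a+C(\mathbf e_0+\mathbf e_{k-1})$, where $C>0$ and $|\mathbf a(z)|\le C$ on the unit circle;*

*(b) $\sum_x|q_x-1|\le1/2$.*

*Then there is a positive semi-definite Toeplitz matrix $\mathbf T(\mathbf q)$ of trace one, continuous in $\mathbf q$, whose kernel is $\mathbb C\mathbf q$. For $\mu,\mu'\ge0$, the matrix $\mu\mathbf T(\mathbf q)+\mu'\mathbf I$ is a limit of Toeplitz matrices whose densities are strictly positive trigonometric polynomials with rational coefficients.*

*Proof.* The function $e^{-j(k-1)\theta/2}\mathbf q(e^{j\theta})$ is real. In case (a), it is within $C$ of $2C\cos((k-1)\theta/2)$, so it alternates in sign at the points $2\pi l/(k-1)$, $0\le l<k$. In case (b), it is within $1/2$ of $\sin(k\theta/2)/\sin(\theta/2)$, so it alternates at the points $(2l+1)\pi/k$, $0\le l<k$.

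In both cases $\mathbf q(z)$ has $k-1$ distinct roots $z_l$ on the circle, and these vary continuously with $\mathbf q$. Define

$$\mathbf w^H\mathbf T(\mathbf q)\mathbf w=\frac1{k(k-1)}\sum_{l}|\mathbf w(z_l)|^2.$$

This matrix has the stated properties. For the last assertion, replace its spectral point masses by Fejér kernels, add a small positive constant, and round the coefficients. ∎

We use Theorem 8 through a *finite dictionary*. Below, $\mathbf q$ ranges over a compact set of fixed dimension, and $\mathbf T_\xi$ or its inverse must be within $\eta$ of a target that is continuous in $\mathbf q$. A density with error below $\eta/2$ at one point serves a neighborhood of that point, so finitely many densities suffice. Their list is independent of the formula and is built into the reduction, which selects from it using a constant-precision approximation of $\mathbf q$. Consequently the degrees and $\kappa$ are constants, as Theorem 7 requires.

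## V. Hardness of Stationary Code Design

For $\mathbf a\in\mathbb C^k$, define the conjugate symmetric vector

$$[\mathbf a]=(a_0,\dots,a_{k-1},\bar a_{k-1},\dots,\bar a_0).$$

If each $\mathbf a_\xi$ in (7) is replaced by $[\mathbf a_\xi]$, the resulting signal consists of the channels of

$$f_c(x,\tau)\qquad\text{and}\qquad\overline{f_{\bar c}(x,-\tau)}. \tag{22}$$

For real $c$, the second half is a conjugated reflection of the first. This is why Theorem 3 provides real coefficients.

### A. The Optimum Receiver (Proof of Theorem 1)

Put $\eta=\varepsilon/13$, and apply Theorem 3 with both parameters equal to $\eta$. Let $J$ be a power of two with $2\sqrt{2/J}\le\eta$. The Rudin–Shapiro sequence $\mathbf g\in\{\pm1\}^J$ satisfies $|\mathbf g(z)|\le\sqrt{2J}$ on the circle [18]. Define

$$K'=2KJ,\qquad C=2K\sqrt{2J},$$

$$\mathbf a'_\xi=[\mathbf g\otimes\mathbf a_\xi],\qquad \mathbf q_\xi=\mathbf a'_\xi+C(\mathbf e_0+\mathbf e_{K'-1}).$$

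We have $(\mathbf g\otimes\mathbf a_\xi)(z)=\mathbf g(z^K)\mathbf a_\xi(z)$, and $|\mathbf a_\xi(z)|\le K$ on the circle. Hence $\mathbf q_\xi$ satisfies condition (a) of Theorem 8.

Let $\mathcal V'$ be the tone space with the unit vectors $\mathbf a'_\xi$. Each of its elements consists of $J$ signed copies of each of the two functions in (22). If the formula is unsatisfiable, (6) therefore passes from $\mathcal V$ to $\mathcal V'$, because $h_m$ is invariant under sign changes and conjugation. So does (5). If the formula is satisfiable, a binary signal lies within $\eta$ of $\mathcal V'$.

As $\mu\to\infty$, the inverse of $\mu\mathbf T(\mathbf q)+\|\mathbf q\|^{-2}\mathbf I$ converges to the operator $\mathbf w\mapsto\langle\mathbf q,\mathbf w\rangle\mathbf q$. For $\xi\in\Xi$, choose $\mathbf T_\xi$ from a finite dictionary so that its inverse is within $\eta$ of this operator at $\mathbf q=\mathbf q_\xi$. For $\xi\notin\Xi$, take $\mathbf T_\xi=\lceil1/\eta\rceil\mathbf I$. By Parseval's identity, every unimodular $s$ satisfies

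$$\Big|\langle s,\mathcal T^{-1}s\rangle-\sum_{\xi\in\Xi}|\langle\mathbf q_\xi,\widehat{\mathbf s}(\xi)\rangle|^2\Big|\le\eta.$$

The two large end entries of $\mathbf q_\xi$ have little effect, because each channel of a unimodular signal has norm one:

$$\Big(\sum_{\xi\in\Xi}|\langle\mathbf q_\xi-\mathbf a'_\xi,\widehat{\mathbf s}(\xi)\rangle|^2\Big)^{1/2}\le\frac{2C}{K'}=2\sqrt{2/J}\le\eta.$$

Since $\sum_{\xi\in\Xi}|\langle\mathbf a'_\xi,\widehat{\mathbf s}(\xi)\rangle|^2=\|P_{\mathcal V'}s\|^2\le1$, it follows that

$$\big|\langle s,\mathcal T^{-1}s\rangle-\|P_{\mathcal V'}s\|^2\big|\le4\eta.$$

Apply Theorem 7 with error $\eta$. A satisfiable formula gives

$$\mathrm{opt}_2(\mathbf M^{-1})\ge1-\eta^2-5\eta\ge1-\varepsilon.$$

An unsatisfiable formula gives, for every even or infinite $m$,

$$\mathrm{opt}_m(\mathbf M^{-1})\le(\sqrt{\gamma_m}+2\eta)^2+5\eta\le\gamma_m+\varepsilon.\qquad∎$$

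### B. The Matched Filter (Proof of Theorem 2)

Here the code must lie almost exactly in the null space, so large end entries are no longer harmless. We perturb the all-one vector instead.

Apply Theorem 3 with $\varepsilon=1/200$ and with second parameter $\eta\in(0,1)$, to be chosen later. Then $K$ and $\beta_0$ are absolute constants. For an unsatisfiable formula, (6) with $m=\infty$ gives

$$\mathbb E|f|\le0.9\,\|f\|\qquad(f\in\mathcal V). \tag{23}$$

Put $K'=4K+2$ and

$$\mathbf q_\xi=\Big[\Big(1,\ \ \mathbf 1\cos\phi+j\frac{\mathbf a_\xi}{\beta_\xi}\sin\phi,\ \ \mathbf 1\cos\phi-j\frac{\mathbf a_\xi}{\beta_\xi}\sin\phi\Big)\Big]\in\mathbb C^{K'}.$$

Choose the absolute constant $\phi>0$ so that $4K(\phi^2+\phi/\beta_0)\le1/2$. Then condition (b) of Theorem 8 holds.

Let $\mathcal V'$ be the span of the signals $\mathbf q_\xi\chi_\xi$. The first half of the channels of $F=\sum_\xi c_\xi\beta_\xi\mathbf q_\xi\chi_\xi$ consists of

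$$\rho=\sum_\xi c_\xi\beta_\xi\chi_\xi\qquad\text{and}\qquad F_x^\pm=\rho\cos\phi\pm j f_c(x,\cdot)\sin\phi. \tag{24}$$

*Satisfiable formulas.* Take the real coefficients from Theorem 3. Replacing $\rho$ and $f_c$ by their $\pm1$-valued approximations makes every channel in (24) exactly unimodular. By (22), the same holds for the second half. The parallelogram identity shows that this unimodular signal is within $\eta$ of $\mathcal V'$.

*Unsatisfiable formulas.* We claim that every unimodular $s$ is at distance at least

$$c_1=\frac{\sin^2\phi}{120\sqrt{K'}}$$

from $\mathcal V'$. Suppose instead that $\|s-F\|<c_1$ for some $F\in\mathcal V'$. Each channel of $F$ is then within $\sqrt{K'}c_1\le1$ of a unimodular function. Its squared modulus therefore differs from one by at most $3\sqrt{K'}c_1$ on average. By (24),

$$\big(|f_c(x,\cdot)|^2-1\big)\sin^2\phi=\tfrac12\big(|F_x^+|^2-1\big)+\tfrac12\big(|F_x^-|^2-1\big)-\big(|\rho|^2-1\big)\cos^2\phi.$$

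Thus $\mathbb E\big||f_c|^2-1\big|\le1/20$. This gives $\mathbb E|f_c|\ge0.95$ and $\|f_c\|^2\le1.05$, contradicting (23).

*The covariance.* The conjugate symmetric vectors satisfying condition (b) form a compact set. On this set, the nonzero eigenvalues of $\mathbf T(\mathbf q)$ lie in $[c_0,1]$ for an absolute constant $c_0>0$. Choose $\mathbf T_\xi$ from a finite dictionary within $\eta$ of $\mathbf T(\mathbf q_\xi)$ for $\xi\in\Xi$, and put $\mathbf T_\xi=\mathbf I$ otherwise. Every unimodular $s$ then satisfies

$$c_0\operatorname{dist}(s,\mathcal V')^2-\eta\le\langle s,\mathcal Ts\rangle\le\operatorname{dist}(s,\mathcal V')^2+\eta.$$

Apply Theorem 7 with error $\eta$ and divide the resulting matrix by $6$, so that $\mathbf M\preceq\mathbf I$. The two cases give

$$\mathrm{leak}(\mathbf M)\le\frac\eta2\qquad\text{and}\qquad\mathrm{leak}(\mathbf M)\ge\frac{c_0c_1^2-2\eta}6,$$

respectively. Taking $c=c_0c_1^2/12$ and $\eta=\delta<c$ completes the proof. ∎

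## VI. Concluding Remarks

We have studied the worst-case approximability of phase-code design in stationary disturbance. The conclusions are as follows:

- For the optimum receiver, it is NP-hard to improve the SDR guarantee for continuous phases or for any even number of phases.
- Unless NP = coNP, efficiently checkable case-dependent guarantees cannot stay above a fixed $\gamma>\pi/4$ on all stationary instances.
- For the matched filter, every constant-factor approximation is NP-hard, and Toeplitz UQP has no approximation scheme unless P = NP.

These results are consistent with the experiments in [1]. They show that a general explanation of those experiments must use more than stationarity and bounded dynamic range, for example the short memory discussed in Section II-A. Our constants and code lengths are very large, so the theorems make no prediction for particular short codes.

Two thresholds remain undetermined. The first is that for odd $m$, where the alphabet lacks the central symmetry used in (6). The second is the exact constant for maximizing a positive semi-definite Toeplitz form, which is now known to lie in $[\pi/4,\,1-c]$.

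## Appendix

### A. Proof of Theorem 4

We use two published results.

*Label Cover [11]–[13].* For every $\lambda>0$, 3SAT reduces in polynomial time to the following problem. A bipartite graph has constant left and right degrees $d_1,d_2$, constant label sets $\Sigma_0,\Gamma$, and a map $\Sigma_0\to\Gamma$ on each edge. An edge is satisfied if its map sends the left label to the right label. For a satisfiable formula, all edges can be satisfied. Otherwise, at most a fraction $\lambda^2$ can be.

*Expanders [20].* There is a constant $d_0$, depending on $\lambda$, such that for every $N$ one can construct in polynomial time a $d_0$-regular multigraph on $N$ vertices whose averaging operator $A$ satisfies $\|Ag-\mathbb Eg\|\le\lambda\|g\|$. One takes a fixed power of a constant-degree expander with loops.

Replace each left vertex by $d_1$ copies and each right vertex by $d_2$ copies, joining all copies of adjacent vertices. Both sides now have the same size and degree $d_1d_2$. The optimal fraction of satisfied edges is unchanged, as one sees by selecting a random copy of each vertex. Taking disjoint copies of the instance makes the common size $N$ as large as required.

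Place the expander on the left vertices. A new label for $v$ assigns an old label to each of its $d_0$ outgoing expander edges, so $\Sigma=\Sigma_0^{d_0}$. A new edge is a path $v\to v'\to u$, consisting of an expander edge and an old edge. Its map applies the old map to the label assigned to $v\to v'$. The new bipartite multigraph is regular of degree $d=d_0d_1d_2$. By König's theorem it splits into $d$ perfect matchings, which define $u_1,\dots,u_d$. Part 1 is immediate.

For part 2, put $g(v)=(\sum_\ell w(v,\ell))^{1/2}$. Give $v$ a random label with probabilities proportional to $w(v,\cdot)$, chosen arbitrarily if $g(v)=0$. Give $u$ a label attaining the maximum in (8). Let $a(\mathsf e)$ be the probability that the new edge $\mathsf e$ is satisfied. With $v$ denoting the left end of $\mathsf e$, set

$$\Psi(u)=\mathbb E_{\mathsf e\ni u}\,g(v)a(\mathsf e).$$

By Cauchy–Schwarz, the left side of (8) divided by $N$ is

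$$\mathbb E_u\Big(\mathbb E_{\mathsf e\ni u}\,g(v)\sqrt{a(\mathsf e)}\Big)^2\le\mathbb E_u\Big[\Psi(u)\,\mathbb E_{\mathsf e\ni u}\,g(v)\Big]\le\|\Psi\|\,\|g\|.$$

Now label each old vertex $v'$ as follows. Choose an incoming expander edge $v\to v'$ with probability proportional to $g(v)$, and read the corresponding entry of the random label of $v$. If all these weights vanish, use any label. Let $a'(v',u)\in[0,1]$ be the probability that the old edge $(v',u)$ is satisfied. Then $\mathbb E\,a'\le\lambda^2$ and

$$\Psi(u)=\mathbb E_{(v',u)}\,(Ag)(v')\,a'(v',u),$$

where the average is over the old edges at $u$. Separating $Ag$ into its mean and the remainder gives

$$\|\Psi\|\le(\mathbb Eg)(\mathbb E\,a')^{1/2}+\|Ag-\mathbb Eg\|\le2\lambda\|g\|.$$

Since $N\|g\|^2=\sum_{v,\ell}w(v,\ell)$, this proves (8). ∎

### B. Proof of Theorem 5

Every integrable real random variable satisfies

$$\mathbb E|X|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos\theta X}{\theta^2}\,d\theta. \tag{25}$$

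Let $X=\sum_bX_b$. The claim is trivial if $\sigma\Lambda=0$. If $\Lambda>\sigma/4$, it follows from $\mathbb E|X|\le\sigma$. Otherwise put $\theta_0=(\sigma\Lambda)^{-1/2}$, so that $\theta_0\Lambda\le1/2$.

For $0\le\theta\le\theta_0$, the numbers $\delta_b=1-\mathbb E\cos\theta X_b$ satisfy

$$0\le\delta_b\le\theta_0\Lambda,\qquad\sum_b\delta_b\le\theta^2\sigma^2/2.$$

Independence, symmetry, and the inequality $1-t\ge e^{-t-t^2}$ on $[0,1/2]$ give

$$\mathbb E\cos\theta X=\prod_b(1-\delta_b)\ge\exp\big(-(1+\theta_0\Lambda)\theta^2\sigma^2/2\big).$$

On $[0,\theta_0]$, compare (25) with the same integral for a Gaussian variable of variance $(1+\theta_0\Lambda)\sigma^2$. Beyond $\theta_0$, bound the numerator by $2$. Then

$$\mathbb E|X|\le\sqrt{2/\pi}\,\sigma\sqrt{1+\theta_0\Lambda}+\frac4{\pi\theta_0}\le\sqrt{2/\pi}\,\sigma+2\sqrt{\sigma\Lambda}.\qquad∎$$

### C. Proof of Theorem 6

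Let $N'=N(1+|\Sigma|)$ be the dimension of $\mathbb T$. For a constant integer $q\ge1$ chosen below, put $\Delta=2q(d+1)H$. There are at most $(2N'+1)^\Delta$ integer vectors $\mathbf k$ with $\sum_l|k_l|\le\Delta$. Find a prime $P$ between this bound and twice this bound.

Choose $\mathbf z\in\mathbb Z_P^{N'}$ so that $\mathbf k\cdot\mathbf z\ne0\pmod P$ for every such nonzero $\mathbf k$. This can be done one coordinate at a time, since each $\mathbf k$ excludes one value at its last nonzero coordinate. Let $Y$ be the subgroup generated by $\mathbf z/P$.

Averages over $Y$ and over $\mathbb T$ agree on trigonometric polynomials of total degree at most $\Delta$. In particular, typed characters remain distinct, and the moments of $F$ agree up to order $2q$.

Normalize $\|F\|=1$, and split $F=\sum_{v,\ell}F_{v\ell}$ by type. Each piece is real and contains at most $A=(2H+1)^{d+1}$ characters. By Cauchy–Schwarz,

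$$\sum_{v,\ell}\sup|F_{v\ell}|^2\le A.$$

Random half-shifts of the coordinates $y_{v\ell}$ multiply the pieces by independent signs. Khintchine's inequality therefore gives $\mathbb E F^{2q}\le(2q-1)!!\,A^q$. By Taylor's theorem,

$$\big|\mathbb E_Y\cos\theta F-\mathbb E_{\mathbb T}\cos\theta F\big|\le\frac{2(A\theta^2/2)^q}{q!}.$$

For any $\theta_0>0$, (25) now yields

$$\big|\,\mathbb E_Y|F|-\mathbb E_{\mathbb T}|F|\,\big|\le\frac4\pi\int_0^{\theta_0}\frac{(A\theta^2/2)^q}{q!\,\theta^2}\,d\theta+\frac4{\pi\theta_0}.$$

Choose $\theta_0$, and then $q$, so that each term is at most $\eta/2$. These choices depend only on $d,H,\eta$. Hence $P$ and the running time are polynomial in $N$. ∎
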